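# Limits of the Variational Design Principle for Stein $\Pi$-Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein $\Pi$-importance sampling runs a Markov chain for a distribution $\Pi$ other than the target $P$, then reweights the states to minimise a kernel Stein discrepancy (KSD). The recommended $\Pi$ minimises the asymptotic mean square KSD of self-normalised importance sampling, computed as if the states were independent. This paper bounds what *any* $\Pi$ can gain in that criterion when the states come from unpreconditioned Langevin dynamics. For Langevin–Stein kernels with a translation-invariant base kernel on $\mathbb R^d$, the supremum over targets of the gain relative to $\Pi=P$ is exactly $d$, and in dimension one $P$ is the unique optimum. For log-concave targets and radial kernels the gain is at most $5$, in every dimension. These bounds concern the design criterion rather than the optimised weights. For the optimised weights we show that, on Neal's funnel with a unit-scale inverse multi-quadric kernel, the recommended $\Pi$ needs exponentially many stationary samples to reach a KSD attained by polynomially many independent samples from $P$.

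## 1 Introduction

Stein importance sampling (Liu and Lee, 2017) weights a set of states so as to minimise their KSD to a target $P$. Since the states need not come from $P$, Wang, Chen, Kanagawa and Oates (2023) asked which Markov chain should produce them. They proposed the Metropolis-adjusted Langevin algorithm (MALA) for the density $\pi(x)\propto p(x)\sqrt{k_P(x,x)}$, where $k_P$ is the Stein kernel. They proved consistency for small step sizes and reported improvements on most tasks in a benchmark. Their density solves a variational problem obtained from two simplifications: optimal weights are replaced by self-normalised ones, and the chain is replaced by independent samples.

It is natural to hope that removing the second simplification would lead to a much better $\Pi$. We show that there is little room for this. Under unpreconditioned Langevin dynamics, with a translation-invariant base kernel, no $\Pi$ improves the criterion by more than a factor $d$ relative to $P$, and this factor is sharp. If $P$ is log-concave and the kernel is radial, the factor is at most $5$, whatever the dimension, condition number or length scale. For regular targets the same bounds hold for MALA as the step size tends to zero. We also give an example in which the recommended $\Pi$ is far worse than $P$ even after the weights are optimised.

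Section 2 reviews earlier work. Section 3 derives the criterion and states the bounds, Section 4 presents the example, and Section 5 discusses what remains open. The longer proofs are in the Supplement.

## 2 Background

We first recall the discrepancy, and then what is known about choosing $\Pi$ for independent and for dependent states.

### 2.1 Kernel Stein Discrepancy

The following is assumed throughout.

**Assumption 1.**

- (A1) $P$ and $\Pi$ have positive $C^1$ probability densities $p$ and $\pi$ on $\mathbb R^d$, and $\int|\nabla p|<\infty$.
- (A2) The base kernel is $\kappa(x-y)I$ with $\kappa(z)=\int \mathrm e^{\mathrm i\omega\cdot z}\,\mathrm d\Lambda(\omega)$. Here $\Lambda$ is a symmetric probability measure with $\Lambda(\{0\})=0$ and $c_\kappa:=\int|\omega|^2\,\mathrm d\Lambda<\infty$.

This covers the inverse multi-quadric kernel of Gorham and Mackey (2017), Gaussian kernels, and twice differentiable Matérn kernels. The kernel is *radial* if $\Lambda$ is rotation invariant.

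Write $\chi_\omega(x)=\mathrm e^{\mathrm i\omega\cdot x}$ and $\hat\omega=\omega/|\omega|$. Let $S_Pg=p^{-1}\nabla\cdot(pg)$ be the Langevin–Stein operator, and put $f_{\omega,a}=S_P(\chi_\omega a)$ for $a\in\mathbb R^d$. For any orthonormal basis $e_1,\dots,e_d$, the Stein kernel and the KSD are given by
$$
k_P(x,y)=\int\sum_{j=1}^d f_{\omega,e_j}(x)\overline{f_{\omega,e_j}(y)}\,\mathrm d\Lambda(\omega),\qquad
D_P(Q)^2=\int\sum_{j=1}^d\Big|\int f_{\omega,e_j}\,\mathrm dQ\Big|^2\mathrm d\Lambda(\omega). \tag{1}
$$
In particular, $k_P(x):=k_P(x,x)=c_\kappa+|\nabla\log p(x)|^2$. By (A1), each $f_{\omega,a}$ has mean zero under $P$. Given states $x_1,\dots,x_n$, we write $P_n^\star$ for a probability measure on them that minimises $D_P$.

### 2.2 Design for Independent States

Let $w=p/\pi$. Self-normalised importance sampling produces the measure $P_n\propto\sum_iw(x_i)\delta(x_i)$. It satisfies $D_P(P_n^\star)\le D_P(P_n)$ and
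$$
\sqrt n\,D_P(P_n)=\frac{\|\xi_n\|}{n^{-1}\sum_iw(x_i)},\qquad \xi_n=\frac1{\sqrt n}\sum_{i=1}^nw(x_i)k_P(\cdot,x_i),
$$
where the norm is that of the Hilbert space reproduced by $k_P$. For ergodic states the denominator tends to one, and the criterion of Wang et al. (2023) is the limiting mean square of $\xi_n$. For independent states, the criterion and its minimiser are
$$
V_{\rm iid}(\Pi)=\int\frac{p^2}{\pi}\,k_P\,\mathrm dx,\qquad \pi_{\rm iid}\propto p\sqrt{k_P}. \tag{2}
$$
The monograph of Liu, Mackey and Oates (2026) also presents this heuristic. Related design problems are studied for kernel quadrature by Briol et al. (2017) and Bandoni, Robert and Stoehr (2026), and for Wasserstein error by Coste and Goldman (2026).

### 2.3 Design for Langevin Dynamics

The closest earlier work is that of Chak, Lelièvre, Stoltz and Vaes (2023), who study self-normalised importance sampling along the diffusion
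$$
\mathrm dX_t=\nabla\log\pi(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{3}
$$
They minimise the asymptotic variance of one observable, or its average over a class of observables. Their solution is explicit in dimension one and numerical in higher dimensions. Under their regularity conditions, identity (7) below also follows from their Lemma 14. For random-walk chains with heavy-tailed targets, Zhou (2025) analyses the benefit of a tempered $\Pi$.

We know of no earlier bound on the attainable gain for KSD when $d\ge2$.

## 3 Methodology

We retain the criterion of Section 2.2 and evaluate it for dependent states.

### 3.1 A Criterion for $\Pi$

For a unit vector $a$, define
$$
v(\omega,a;P,\Pi)=\sup_{u\in C_c^\infty(\mathbb R^d;\mathbb C)}\Big\{2\,\mathrm{Re}\int\overline{\chi_\omega}\,\partial_au\,\mathrm dP-\int|\nabla u|^2\,\mathrm d\Pi\Big\}, \tag{4}
$$
$$
V(P,\Pi)=\int\sum_{j=1}^dv(\omega,e_j;P,\Pi)\,\mathrm d\Lambda(\omega). \tag{5}
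$$
The quantity (4) is the squared norm of the functional $u\mapsto\int\overline{\chi_\omega}\,\partial_au\,\mathrm dP$ with respect to $\|\nabla u\|_{L^2(\Pi)}$. It is therefore a $[0,\infty]$-valued quadratic form in $a$, and the basis in (5) may be chosen separately for each $\omega$.

Multiplying by expanding cut-offs shows that any bounded smooth $u$ with bounded gradient may be used in (4). Also, $2p|\nabla u|-\pi|\nabla u|^2\le p^2/\pi$ gives
$$
v(\omega,a;P,\Pi)\le\int p^2/\pi\,\mathrm dx. \tag{6}
$$

To connect (5) with sampling, let $(X_t)$ be the stationary diffusion (3), understood as the process generated by the closure of the form $\int|\nabla u|^2\mathrm d\Pi$ on $C_c^\infty$. Put
$$
\zeta_T=T^{-1/2}\int_0^Tw(X_t)k_P(\cdot,X_t)\,\mathrm dt .
$$
For stationary MALA with proposal $x+\epsilon\nabla\log\pi(x)+\sqrt{2\epsilon}\,Z$, where $Z\sim\mathcal N(0,I)$, put $V_\epsilon(\Pi)=\lim_n\mathbb E\|\xi_n\|^2\in[0,\infty]$.

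Call a distribution *regular* if its negative log-density is $C^3$, has bounded second and third derivatives, and has Hessian $\succeq bI$ outside a ball for some $b>0$.

**Proposition 1.** *Suppose that $V_{\rm iid}(\Pi)<\infty$. Then:*

1. *$\mathbb E\|\zeta_T\|^2$ increases to $2V(P,\Pi)$ as $T\to\infty$.*
2. *$\liminf_{\epsilon\to0}\epsilon V_\epsilon(\Pi)\ge2V(P,\Pi)$.*
3. *If $\Pi$ is regular, then $\epsilon V_\epsilon(\Pi)\to2V(P,\Pi)$ as $\epsilon\to0$.*

The proof, in Appendix D, applies the variational method of Kipnis and Varadhan (1986).

### 3.2 Illustration

Let $d=1$. For real $h\in C_c^\infty$, the function $u(x)=\int_{-\infty}^xh\chi_\omega$ may be used in (4), and it gives the value $\int(2hp-h^2\pi)$. Maximising over $h$ and using (6),
$$
V(P,\Pi)=\int p^2/\pi\,\mathrm dx=1+\int(w-1)^2\,\mathrm d\Pi. \tag{7}
$$
Thus $P$ is the unique optimal choice of $\Pi$. The choice (2) is always strictly worse, because no positive $C^1$ density on $\mathbb R$ has $|p'/p|$ constant. The loss factor is $\mathbb E_P[k_P^{1/2}]\,\mathbb E_P[k_P^{-1/2}]$.

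This reversal can be arbitrarily large. For $\delta\in(0,1)$ take $p\propto\mathrm e^{-U}$ with
$$
U(x)=\frac{\delta x^2}2+\frac{(|x|-1)_+^2}{2\delta},\qquad\kappa(z)=(1+\delta z^2)^{-1/2}.
$$
The length scale is the default of Wang et al. (2023), and $c_\kappa=\delta$. As $\delta\to0$:

- The mass outside $[-1,1]$ has order $\sqrt\delta$, so $\mathbb E_Pk_P=\delta+\mathbb E_PU''\asymp\delta^{-1/2}$.
- Since $\mathbb E_P|U'|=2p(0)$, we have $\mathbb E_Pk_P^{1/2}\asymp1$.
- Since $k_P\ge\delta$ everywhere and $k_P\le2\delta$ on $[-1,1]$, we have $\mathbb E_Pk_P^{-1/2}\asymp\delta^{-1/2}$.

Hence (2) predicts a gain of order $\delta^{-1/2}$, whereas under Langevin dynamics there is a loss of the same order.

### 3.3 Theoretical Guarantees

When $d\ge2$ a gain is possible, and its largest size can be identified.

**Theorem 1** (The maximal gain is $d$). *Let Assumption 1 hold.*

1. *For all $P$ and $\Pi$, we have $V(P,\Pi)\ge1$ and $V(P,P)\le d$.*
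2. *For every kernel satisfying (A2) and every $\eta>0$, there are a Gaussian $\Pi$ and a smooth positive density $p$, proportional to $\pi$ outside a compact set, such that $V(P,\Pi)\le1+\eta$ and $V(P,P)\ge d-\eta$.*

*Consequently $\sup_{P,\Pi}V(P,P)/V(P,\Pi)=d$.*

The proof is in Appendix B. The targets in part 2 are regular, and can be taken to satisfy all hypotheses of the consistency theorem of Wang et al. (2023). They consist of many small cells separated by thin walls of low density, which $\Pi$ fills in.

Our main result is that for log-concave targets the dependence on dimension disappears. Let $p_s=\mathrm e^{-U_s}$ be the density of $P*\mathcal N(0,sI)$, and define the rescaled Fisher informations
$$
F_s(a)=s\int(\partial_aU_s)^2p_s\,\mathrm dx,\qquad F_s=\sum_{j=1}^dF_s(e_j).
$$

**Theorem 2** (The gain is at most 5 for log-concave targets). *Let Assumption 1 hold, with $P$ log-concave and $\kappa$ radial. Put*
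$$
\mathcal A(P)=\int\max\Big\{1,\Big(1-\frac1d\Big)F_{1/|\omega|^2}\Big\}\,\mathrm d\Lambda(\omega).
$$
*Then*
$$
\mathcal A(P)\le\inf_\Pi V(P,\Pi)\le V(P,P)\le5\,\mathcal A(P).
$$

The proof is in Appendix C. No log-concavity is required of $\Pi$. The theorem also determines the best achievable value of the criterion up to a factor of $5$. Combining both theorems with Proposition 1 gives the following.

**Corollary 1.** *Let Assumption 1 hold and let $P$ be regular. For each fixed $\Pi$ with $V_{\rm iid}(\Pi)<\infty$,*
$$
\limsup_{\epsilon\to0}\frac{V_\epsilon(P)}{V_\epsilon(\Pi)}\le d,
$$
*and the constant $d$ cannot be lowered. If $P$ is also log-concave and $\kappa$ is radial, the bound improves to $\min\{d,5\}$.*

## 4 Optimal Weights on Neal's Funnel

One might expect optimised weights to repair a poor choice of $\Pi$. The next example shows that they need not. For $\sigma\ge2$, let $P$ be the funnel of Neal (2003) on $\mathbb R^2$, namely the law of $(\alpha,\theta)$ where
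$$
\alpha\sim\mathcal N(0,\sigma^2),\qquad\theta=\mathrm e^{\alpha}z,\qquad z\sim\mathcal N(0,1)\text{ independent of }\alpha .
$$
We use the unit-scale kernel $\kappa(x)=(1+|x|^2)^{-1/2}$. The result does not cover a length scale fitted at the mode, which is the default of Wang et al. (2023).

**Theorem 3** (Exponential separation). *For this target and kernel there are absolute constants $c,C>0$ with the following properties.*

1. *The criterion (2) favours $\Pi_{\rm iid}$, in that $V_{\rm iid}(P)\ge c\,\mathrm e^{\sigma^2}V_{\rm iid}(\Pi_{\rm iid})$.*
2. *Let $x_1,\dots,x_n$ each have law $\Pi_{\rm iid}$, with arbitrary dependence, and let $n\le\mathrm e^{\sigma^2/16}$. With probability at least $1-C\mathrm e^{-\sigma^2/32}$, every probability measure $Q$ on these states has $D_P(Q)\ge c/\sigma$. The same holds for the states visited up to time $T\le\mathrm e^{\sigma^2/16}$ by the stationary diffusion (3) for $\Pi_{\rm iid}$.*
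3. *For $n$ independent samples from $P$ and any $\delta>0$, with probability at least $1-\delta-\mathrm e^{-cn}$,*
$$D_P(P_n^\star)^2\le C\delta^{-1}\big(n^{-1}+\sigma\mathrm e^{-\sigma}\big).$$
*The unweighted occupation measure $Q_T$ of the stationary diffusion for $P$ satisfies $\mathbb E\,D_P(Q_T)^2\le4/T$.*

The proof is in Appendix E. For large $\sigma$, sampling from $P$ gets below the level $c/\sigma$ with a budget of order $\sigma^2$, while sampling from $\Pi_{\rm iid}$ requires more than $\mathrm e^{\sigma^2/16}$. Part 2 applies to stationary MALA with any fixed step size and preconditioner. The cause is that the factor $\sqrt{k_P}$ shifts $\alpha$ by $\sigma$ standard deviations into the neck of the funnel.

The largest loss in the benchmark of Wang et al. (2023, Table 1) also occurs for a funnel-shaped posterior, the centred eight-schools model. Theorem 3 suggests an explanation, although its target and kernel differ from those in that experiment.

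## 5 Discussion

This paper determined how far the variational principle behind Stein $\Pi$-importance sampling can be taken under Langevin dynamics. For translation-invariant kernels the gain is at most $d$, which is sharp. For log-concave targets and radial kernels it is at most $5$.

Theorems 1 and 2 are not lower bounds on $D_P(P_n^\star)$, which can converge faster than the Monte Carlo rate (Liu and Lee, 2017). They therefore do not contradict the reported empirical improvements. They do show that a case for larger gains must use something outside this criterion, such as the interaction between optimised weights, large step sizes, preconditioning, or kernels that are not translation invariant. We do not know the best constant in Theorem 2, or whether radial symmetry is needed there.

---

# Supplement

Appendix A collects auxiliary results. Appendices B and C prove Theorems 1 and 2, Appendix D proves Proposition 1, and Appendix E proves Theorem 3.

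## A Mathematical Background

### A.1 Divergence-Free Corrections

Our upper bounds use a form of Thomson's principle: a divergence-free field may be subtracted from $\chi_\omega a$ without changing (4).

**Lemma 1.** *Let $B$ be a smooth field of real antisymmetric matrices, and put $b_j=p^{-1}\sum_k\partial_k(pB_{jk})$. For $\omega\ne0$,*
$$
v(\omega,a;P,P)\le\int\Big(|a-B\hat\omega|^2+\frac{|b|^2}{|\omega|^2}\Big)\mathrm dP.
$$

*Proof.* Define $\Phi_j=(\mathrm i|\omega|p)^{-1}\sum_k\partial_k(p\chi_\omega B_{jk})$, so that $\Phi=\chi_\omega(B\hat\omega-\mathrm ib/|\omega|)$. Since $\sum_{j,k}B_{jk}\partial_j\partial_ku=0$, integration by parts gives $\int\overline\Phi\cdot\nabla u\,\mathrm dP=0$ for $u\in C_c^\infty$. The objective in (4) therefore equals
$$
\int\big[2\,\mathrm{Re}\,\overline{(\chi_\omega a-\Phi)}\cdot\nabla u-|\nabla u|^2\big]\mathrm dP\le\int|\chi_\omega a-\Phi|^2\,\mathrm dP,
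$$
which is the stated bound. ∎

### A.2 Gaussian Smoothing

The inequality of Brascamp and Lieb (1976, Theorem 4.1) states that, under a density $\mathrm e^{-\Psi}$ with $\Psi\in C^2$ and $\nabla^2\Psi\succ0$,
$$
\mathrm{Var}(h)\le\mathbb E\big[\nabla h^\top(\nabla^2\Psi)^{-1}\nabla h\big].
$$
By approximation, $\mathrm{Var}(h)\le s\,\mathbb E|\nabla h|^2$ whenever $\Psi-|x|^2/(2s)$ is convex.

Let $X\sim P$ be log-concave and let $Y=X+\sqrt sZ$, with $Z\sim\mathcal N(0,I)$ independent of $X$. The last inequality applies to the law of $X$ given $Y$, so
$$
\mathrm{Var}(h(X)\mid Y)\le s\,\mathbb E\big[|\nabla h(X)|^2\mid Y\big]. \tag{8}
$$
Differentiating $p_s$ under the integral gives
$$
\mathbb E[X\mid Y]=Y-s\nabla U_s(Y),\qquad s\nabla^2U_s(Y)=I-s^{-1}\mathrm{Cov}(X\mid Y). \tag{9}
$$
Together, (8) and (9) show that $0\preceq\nabla^2U_s\preceq I/s$.

### A.3 Markov Processes

Let $\Pi$ be regular, with the origin placed at a mode, and let $R_\epsilon$ be its MALA kernel. Durmus and Moulines (2022, Theorem 2 and Lemma 4) provide $\rho\in(0,1)$, $M\in L^1(\Pi)$ and $C<\infty$ such that, for all sufficiently small $\epsilon$:

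- **(DM1)** $\|R_\epsilon^n(x,\cdot)-\Pi\|_{\rm TV}\le M(x)\rho^{\epsilon n}$ for all $x$ and $n$.
- **(DM2)** The logarithm of the acceptance ratio at state $x$ with noise $Z$ has absolute value at most $C\epsilon^{3/2}(|Z|^2+|Z|^4+|x|^2)$.

We also use the maximal inequality of Kipnis and Varadhan (1986) for stationary reversible processes. For the diffusion (3) and a continuous $\varphi$ in the domain of its Dirichlet form, it reads
$$
\Pr\Big(\sup_{t\le T}|\varphi(X_t)|\ge1\Big)\le\mathrm e\,\Big(\int\varphi^2\,\mathrm d\Pi+T\int|\nabla\varphi|^2\,\mathrm d\Pi\Big)^{1/2}. \tag{10}
$$

## B Proof of Theorem 1

**Establish part 1.** The function $u=\chi_\omega/(\mathrm i|\omega|)$ has $\partial_{\hat\omega}u=\chi_\omega$ and $|\nabla u|=1$. Hence
$$
v(\omega,\hat\omega;P,\Pi)\ge1, \tag{11}
$$
and so $V(P,\Pi)\ge1$. The bound $V(P,P)\le d$ follows from (6).

**Choose $\Pi$.** Let $\Pi=\mathcal N(0,\sigma^2I)$. For a unit vector $a\perp\omega$, apply Lemma 1 to the target $\Pi$ with the constant matrix $B=a\hat\omega^\top-\hat\omega a^\top$. Then $B\hat\omega=a$ and $b=-Bx/\sigma^2$, so $v(\omega,a;\Pi,\Pi)\le2/(\sigma^2|\omega|^2)$. With (6), this gives
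$$
V(\Pi,\Pi)\le1+(d-1)\int\min\Big\{1,\frac2{\sigma^2|\omega|^2}\Big\}\mathrm d\Lambda(\omega).
$$
Since $\Lambda(\{0\})=0$, we can fix $\sigma$ so large that $V(\Pi,\Pi)\le1+\eta/2$ and $\sigma^2c_\kappa>1$.

**Construct $P$.** We insert insulating walls, a device familiar from homogenisation theory. Fix $\delta\in(0,1/2)$. Choose finitely many disjoint closed cubes $K_l$, with centres $c_l$ and diameters at most $\delta$, whose union $K$ has $\Pi(K)\ge1-\delta$.

Choose smooth $\varphi_l:\mathbb R^d\to[0,1]$ with disjoint compact supports, each equal to one near $K_l$. The set $\mathcal W=\bigcup_l\mathrm{supp}\,\nabla\varphi_l$ is compact and disjoint from $K$. Take $\psi\in C_c^\infty$ with values in $[0,1]$, equal to one on $\mathcal W$ and zero on $K$. For $r\in(0,1)$ put
$$
p=N^{-1}\big(1-(1-r)\psi\big)\pi .
$$
The normalising constant satisfies $1-\delta\le N\le1$. Thus $P(K)\ge1-\delta$ and $P(\mathcal W)\le2r$.

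**Bound $V(P,\Pi)$.** Since $w\le1/N$, we have $\|w-1\|^2_{L^2(\Pi)}\le1/N-1\le2\delta$. The functionals in (4) for the targets $P$ and $\Pi$ therefore differ by at most $\sqrt{2\delta}$ in norm. Minkowski's inequality gives
$$
V(P,\Pi)^{1/2}\le V(\Pi,\Pi)^{1/2}+\sqrt{2d\delta}.
$$

**Bound $V(P,P)$.** When $\Pi=P$, the objective in (4) is $1-\int|\chi_\omega a-\nabla u|^2\mathrm dP$. Take
$$
u(x)=\sum_l\varphi_l(x)\chi_\omega(c_l)\,a\cdot(x-c_l).
$$
On $K$ the integrand is at most $\delta^2|\omega|^2$. Off $\mathcal W$ we have $|\nabla u|\le1$, so the integrand is at most $4$. On $\mathcal W$ it is bounded by a constant $C_\delta$ that does not depend on $\omega$, $a$ or $r$. Hence
$$
V(P,P)\ge d\,(1-\delta^2c_\kappa-4\delta-2C_\delta r).
$$
Choosing first $\delta$ and then $r$ small proves part 2. ∎

Outside a compact set, $-\nabla^2\log p=\sigma^{-2}I$ and $\nabla^2k_P=2\sigma^{-4}I$, while $\inf k_P=c_\kappa$. The condition $b_2<2b_1C_1^2$ in Theorem 1 of Wang et al. (2023) therefore reduces to $\sigma^2c_\kappa>1$. Their other hypotheses are immediate.

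## C Proof of Theorem 2

The case $d=1$ follows from Theorem 1, so let $d\ge2$. We prove a lower and an upper bound for each frequency, and then average over directions. Fix $\omega\ne0$ and put $s=|\omega|^{-2}$. Let $X,Y,Z$ be as in Appendix A.2, and choose the basis so that $e_d=\hat\omega$.

### C.1 A Lower Bound for Every $\Pi$

**Lemma 2.** *If $P$ is log-concave then, for every $\Pi$,*
$$\sum_{j=1}^dv(\omega,e_j;P,\Pi)\ge\max\{1,F_s-F_s(\hat\omega)\}.$$

*Proof.* Let $g=(\partial_jU_s)_{j<d}$ and $G=g/|g|$, with $G=0$ where $g=0$. For $j<d$ and real $t$, define
$$
h_j(x)=\mathbb E\,G_j(x+\sqrt sZ),\qquad u_j=t\,\chi_\omega h_j .
$$
These functions are smooth and bounded, and $\sqrt s\,\nabla h_j(x)=\mathbb E[G_j(x+\sqrt sZ)Z]$. Bessel's inequality for the orthonormal family $1,Z_1,\dots,Z_d$ gives
$$
h_j(x)^2+s|\nabla h_j(x)|^2\le\mathbb E\,G_j(x+\sqrt sZ)^2 .
$$
As $h_j$ is real, it follows that
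$$
\sum_{j<d}|\nabla u_j|^2=t^2\sum_{j<d}\big(|\nabla h_j|^2+h_j^2/s\big)\le t^2/s .
$$
This bound holds at every point, so it can be integrated against any $\Pi$.

Since $e_j\perp\omega$, we have $\overline{\chi_\omega}\partial_ju_j=t\,\partial_jh_j$. Fubini's theorem gives
$$
\sum_{j<d}\int\partial_jh_j\,\mathrm dP=-\sum_{j<d}\int G_j\,\partial_jp_s\,\mathrm dy=\mathbb E|g(Y)| .
$$
Inserting the $u_j$ in (4) and taking $t=s\,\mathbb E|g(Y)|$,
$$
\sum_{j<d}v(\omega,e_j;P,\Pi)\ge s\,(\mathbb E|g(Y)|)^2. \tag{12}
$$

Next we show that $\mathrm{Var}\,|g(Y)|\le1/s$. For $\eta>0$, apply the Brascamp–Lieb inequality to the potential $U_s+\eta|y|^2/2$ and the function $(\eta+|g|^2)^{1/2}$. The gradient of this function has the form $H_s\nu$, where $H_s=\nabla^2U_s$ and $|\nu|\le1$. Since $0\preceq H_s\preceq I/s$,
$$
\nu^\top H_s(H_s+\eta I)^{-1}H_s\nu\le1/s .
$$
The variance bound follows on letting $\eta\to0$, by dominated convergence.

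The right side of (12) is therefore at least $s\,\mathbb E|g(Y)|^2-1=F_s-F_s(\hat\omega)-1$, and it is also non-negative. Adding (11) completes the proof. ∎

### C.2 An Upper Bound for $\Pi=P$

**Lemma 3.** *If $P$ is log-concave and $a\perp\omega$ is a unit vector, then*
$$v(\omega,a;P,P)\le2F_s(a)+2F_s(\hat\omega).$$

We apply Lemma 1 to a constant antisymmetric matrix that has been averaged along the Langevin flow. The Feynman–Kac and Bochner formulae for differential forms that underlie this step are classical (see Elworthy, Le Jan and Li, 1999). We derive the cases needed.

*Proof.* **Reduce to a smooth potential.** Replace $P$ by $P*\mathcal N(0,\eta I)$. This does not increase $F_s(\cdot)$, because the score of a convolution is a conditional expectation of the original score. For fixed $u$, the objective in (4) converges as $\eta\to0$. It is thus enough to treat the smoothed target.

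Its potential $U_\eta$ is convex with bounded Hessian. Its higher derivatives are constant multiples of conditional cumulants of $X$. These are uniformly bounded, since the Poincaré inequality (8) bounds all conditional central moments.

We may therefore assume that $U=-\log p$ is smooth and convex, with bounded derivatives of every order $\ge2$. Write $H=\nabla^2U$ and $L=\Delta-\nabla U\cdot\nabla$. Since $P$ has exponential tails, integration by parts is valid for smooth functions whose derivatives grow polynomially.

**Construct $B$.** Let $X_t^x$ solve (3) for $\pi=p$, starting from $x$. Its Jacobian $J_t$ with respect to $x$ solves $\dot J_t=-H(X_t^x)J_t$ with $J_0=I$. Convexity gives $\|J_t\|_{\rm op}\le1$. By Duhamel's formula, each higher derivative of $X_t^x$ in $x$ is bounded by a deterministic polynomial in $t$. This justifies differentiation under the expectations below.

Let $\tau$ be an independent exponential time with mean $s$, and let $A=a\hat\omega^\top-\hat\omega a^\top$. For a unit vector $\nu$, define
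$$
B(x)=\mathbb E[J_\tau^\top AJ_\tau],\qquad\phi_\nu(x)=\nu\cdot x-\mathbb E[\nu\cdot X_\tau^x].
$$
The field $B$ is smooth, bounded and antisymmetric, with bounded derivatives.

Put $B_t(x)=\mathbb E[J_t^\top AJ_t]$. The Markov property gives $B_{t+h}(x)=\mathbb E[J_h^\top B_t(X_h^x)J_h]$. Itô's formula at $h=0$ then gives $\partial_tB_t=LB_t-HB_t-B_tH$. Integrating against the law of $\tau$ yields the first of the equations
$$
s^{-1}(A-B)=-LB+HB+BH,\qquad(s^{-1}-L)\phi_\nu=\partial_\nu U. \tag{13}
$$
The second is the usual resolvent equation, since $L(\nu\cdot x)=-\partial_\nu U$.

**Compare the flow with Gaussian smoothing.** Define $m(\nu)=1-\int\mathbb E[\nu^\top J_\tau\nu]\,\mathrm dP$. We claim that
$$
m(\nu)\le2F_s(\nu). \tag{14}
$$
Write $\phi=\phi_\nu$. By integration by parts and (13), with norms in $L^2(P)$,
$$
m(\nu)=\int\partial_\nu\phi\,\mathrm dP=\int\phi\,\partial_\nu U\,\mathrm dP=\|\nabla\phi\|^2+s^{-1}\|\phi\|^2 .
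$$
By (8), the bilinear form
$$
\mathcal Q(g,h)=\mathbb E[\nabla g(X)\cdot\nabla h(X)]-s^{-1}\,\mathbb E\,\mathrm{Cov}(g(X),h(X)\mid Y)
$$
is positive semi-definite. Clearly $\mathcal Q(\phi,\phi)\le\|\nabla\phi\|^2$. For $\ell(x)=\nu\cdot x$, (9) and integration by parts give
$$
\mathcal Q(\ell,\ell)=s\,\mathbb E\,\partial_\nu^2U_s(Y)=F_s(\nu).
$$
Moreover $X-\mathbb E[X\mid Y]=s\nabla U_s(Y)-\sqrt sZ$, and $Z$ is independent of $X$. Hence
$$
\mathcal Q(\phi,\ell)=m(\nu)-\mathbb E[\phi(X)\,\partial_\nu U_s(Y)].
$$
Applying the Cauchy–Schwarz inequality to $\mathcal Q$ and to the last expectation,
$$
m(\nu)\le\sqrt{F_s(\nu)}\,\big(\|\nabla\phi\|+s^{-1/2}\|\phi\|\big)\le\sqrt{2F_s(\nu)\,m(\nu)}.
$$
This proves (14).

**Bound the divergence of $B$.** For matrices write $\langle B,B'\rangle=\frac12\mathrm{tr}(B^\top B')$. For a vector field $g$, two integrations by parts give
$$
\int(S_Pg)^2\,\mathrm dP=\int\Big(\sum_{k,l}\partial_lg_k\,\partial_kg_l+g^\top Hg\Big)\mathrm dP .
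$$
Antisymmetry of $B$ gives
$$
0\le\sum_{j,k,l}(\partial_lB_{jk}+\partial_jB_{kl}+\partial_kB_{lj})^2=3\sum_{j,k,l}(\partial_lB_{jk})^2-6\sum_{j,k,l}\partial_lB_{jk}\,\partial_kB_{jl}.
$$
Apply the first identity to each row of $B$ and sum. With $b$ as in Lemma 1,
$$
\int|b|^2\mathrm dP\le\int\Big(\frac12\sum_{j,k,l}(\partial_lB_{jk})^2+\mathrm{tr}(BHB^\top)\Big)\mathrm dP=\int\langle B,-LB+HB+BH\rangle\,\mathrm dP,
$$
where the equality uses $BB^\top=B^\top B$. By (13),
$$
s\int|b|^2\,\mathrm dP\le\int\langle B,A-B\rangle\,\mathrm dP. \tag{15}
$$

**Conclude.** We have $A\hat\omega=a$. Any antisymmetric matrix $E$ satisfies $|E\hat\omega|^2=\sum_{j<d}E_{jd}^2\le\langle E,E\rangle$. Lemma 1 and (15) therefore give
$$
v(\omega,a;P,P)\le\int\big(\langle A-B,A-B\rangle+\langle B,A-B\rangle\big)\mathrm dP=\int\langle A,A-B\rangle\,\mathrm dP=1-\int a^\top B\hat\omega\,\mathrm dP .
$$
Let $\Gamma$ be the $2\times2$ compression of $J_\tau$ to the span of $a$ and $\hat\omega$. Then
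$$
a^\top B\hat\omega=\mathbb E\big[(a^\top J_\tau a)(\hat\omega^\top J_\tau\hat\omega)-(\hat\omega^\top J_\tau a)(a^\top J_\tau\hat\omega)\big]=\mathbb E\det\Gamma .
$$
As $\Gamma$ is a real contraction, $\det(I-\Gamma)\ge0$. Equivalently, $1-\det\Gamma\le2-\mathrm{tr}\,\Gamma$. Hence $v(\omega,a;P,P)\le m(a)+m(\hat\omega)$, and (14) finishes the proof. ∎

### C.3 Averaging over Directions

For a radial kernel, $\hat\omega$ is uniform on the sphere given $|\omega|$, so $F_s(\hat\omega)$ has conditional mean $F_s/d$. Lemma 2 and Jensen's inequality give $V(P,\Pi)\ge\mathcal A(P)$.

By (6) and Lemma 3,
$$
\sum_{j=1}^dv(\omega,e_j;P,P)\le1+2\big(F_s-F_s(\hat\omega)\big)+2(d-1)F_s(\hat\omega).
$$
The right side has conditional mean $1+4(1-1/d)F_s$, which is at most $5\max\{1,(1-1/d)F_s\}$. Integrating over $|\omega|$ gives $V(P,P)\le5\mathcal A(P)$. ∎

## D Proof of Proposition 1

Let $L$ be the generator of (3), and let $L_0^2(\Pi)$ be the space of square-integrable functions with mean zero. For $f\in L_0^2(\Pi)$, define through the spectral theorem
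$$
N_0(f)^2=\langle f,(-L)^{-1}f\rangle=\sup_{u\in C_c^\infty}\big\{2\,\mathrm{Re}\langle f,u\rangle-\|\nabla u\|^2\big\},
$$
$$
N_\epsilon(f)^2=\epsilon\langle f,(I-R_\epsilon)^{-1}f\rangle=\sup_{u\in L^2(\Pi)}\big\{2\,\mathrm{Re}\langle f,u\rangle-\epsilon^{-1}\langle u,(I-R_\epsilon)u\rangle\big\}.
$$
Both may be infinite. The functions $wf_{\omega,e_j}$ lie in $L_0^2(\Pi)$, and $\int\sum_j\|wf_{\omega,e_j}\|^2\mathrm d\Lambda=V_{\rm iid}(\Pi)$. Integration by parts shows that $N_0(wf_{\omega,a})^2=v(\omega,a;P,\Pi)$.

**Establish part 1.** If $\mu$ is the spectral measure of $f$ for $-L$, then
$$
\frac1T\,\mathbb E\Big|\int_0^Tf(X_t)\,\mathrm dt\Big|^2=2\int\!\!\int_0^T\Big(1-\frac tT\Big)\mathrm e^{-\lambda t}\,\mathrm dt\,\mathrm d\mu(\lambda).
$$
This increases to $2N_0(f)^2$. The claim follows from (1) and monotone convergence.

**Establish part 2.** The corresponding spectral formula in discrete time gives
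$$
\epsilon V_\epsilon(\Pi)=2\int\sum_jN_\epsilon(wf_{\omega,e_j})^2\,\mathrm d\Lambda-\epsilon V_{\rm iid}(\Pi). \tag{16}
$$
For $u\in C_c^\infty$, with $q_\epsilon$ the proposal density,
$$
\langle u,(I-R_\epsilon)u\rangle=\frac12\iint|u(x)-u(y)|^2\min\{\pi(x)q_\epsilon(x,y),\pi(y)q_\epsilon(y,x)\}\,\mathrm dx\,\mathrm dy .
$$
When $x$ is within distance one of $\mathrm{supp}\,u$, bound the minimum by its first entry. By Taylor expansion, these pairs contribute at most $\epsilon\|\nabla u\|^2+o(\epsilon)$. Any other contributing pair has $y\in\mathrm{supp}\,u$ and $|x-y|>1$. The second entry and a Gaussian tail bound show that such pairs contribute $o(\epsilon)$.

Hence $\liminf_{\epsilon\to0}N_\epsilon(f)\ge N_0(f)$. Fatou's lemma in (16) gives the claim.

**Establish part 3.** For bounded $f\in L_0^2(\Pi)$, (DM1) gives $\langle f,R_\epsilon^nf\rangle=O(\rho^{\epsilon n})$. The spectral measure of $f$ is thus supported in $[-\rho^\epsilon,\rho^\epsilon]$. By density, $I-R_\epsilon\succeq(1-\rho^\epsilon)I$ on $L_0^2(\Pi)$. Consequently $N_\epsilon(f)\le C\|f\|$ uniformly in small $\epsilon$, and the previous step gives the same bound for $N_0$.

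For $u\in C_c^\infty$, (DM2) and Taylor expansion give $\epsilon^{-1}(R_\epsilon-I)u\to Lu$ in $L^2(\Pi)$, since $\Pi$ has Gaussian tails. Therefore
$$
N_\epsilon(Lu)=\big(\epsilon^{-1}\langle u,(I-R_\epsilon)u\rangle\big)^{1/2}+o(1)\to\|\nabla u\|=N_0(Lu).
$$
The functions $Lu$ are dense in $L_0^2(\Pi)$. Indeed, any $h$ orthogonal to them solves $Lh=0$, by elliptic regularity. It then satisfies $\int\varphi^2|\nabla h|^2\mathrm d\Pi\le4\int|h|^2|\nabla\varphi|^2\mathrm d\Pi$ for all cut-offs $\varphi$, so it is constant.

The uniform bound now gives $N_\epsilon(f)\to N_0(f)$ for every $f\in L_0^2(\Pi)$. Dominated convergence in (16) completes the proof. ∎

## E Proof of Theorem 3

Here $c$ and $C$ are absolute constants that may change from line to line. With $z=\theta\mathrm e^{-\alpha}$,
$$
\nabla\log p=\big(-\alpha/\sigma^2-1+z^2,\;-z\mathrm e^{-\alpha}\big),\qquad k_P=2+|\nabla\log p|^2 .
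$$
It follows that
$$
|z|\mathrm e^{-\alpha}\le\sqrt{k_P}\le|z|\mathrm e^{-\alpha}+r,\qquad r=\sqrt2+1+|\alpha|/\sigma^2+z^2, \tag{17}
$$
and $\mathbb E_Pr\le4$. Put $m=\mathbb E_P[|z|\mathrm e^{-\alpha}]=\mathrm e^{\sigma^2/2}\,\mathbb E|z|$.

**Establish part 1.** We have $V_{\rm iid}(P)\ge\mathbb E_P[z^2\mathrm e^{-2\alpha}]=\mathrm e^{2\sigma^2}$. By (17),
$$V_{\rm iid}(\Pi_{\rm iid})=(\mathbb E_P\sqrt{k_P})^2\le(m+4)^2\le C\mathrm e^{\sigma^2}.$$

**Locate the states in part 2.** Define the rectangles
$$
K_0=\{|\alpha+\sigma^2|\le\tfrac{\sigma^2}2-1,\ |\theta|\le\tfrac14\},\qquad K=\{|\alpha+\sigma^2|\le\tfrac{\sigma^2}2,\ |\theta|\le\tfrac12\}.
$$
Let $\Pi'$ have density $|z|\mathrm e^{-\alpha}/m$ with respect to $P$. By (17), $\Pi_{\rm iid}(E)\le\Pi'(E)+4/m$ for every event $E$. Under $\Pi'$, the variables $\alpha\sim\mathcal N(-\sigma^2,\sigma^2)$ and $z$ are independent, and $\Pr(|z|>t)=\mathrm e^{-t^2/2}$.

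If $\alpha\le-\sigma^2/2$ and $|\theta|>1/4$, then $|z|>\mathrm e^{\sigma^2/2}/4$. Thus
$$
\Pi_{\rm iid}(K_0^c)\le2\exp\Big(-\frac{(\sigma^2/2-1)^2}{2\sigma^2}\Big)+\exp\Big(-\frac{\mathrm e^{\sigma^2}}{32}\Big)+\frac4m\le C\mathrm e^{-\sigma^2/8}.
$$
By a union bound, all $n$ states lie in $K$ with the required probability.

For the diffusion, apply (10) to a smooth $\varphi:\mathbb R^2\to[0,1]$ that vanishes on $K_0$, equals one off $K$, and has $|\nabla\varphi|\le C$. The probability of leaving $K$ by time $T$ is at most
$$C\big((1+T)\mathrm e^{-\sigma^2/8}\big)^{1/2}\le C\mathrm e^{-\sigma^2/32}.$$

**Bound the discrepancy in part 2.** The vector field $(1,\theta)$ satisfies $S_P(1,\theta)=-\alpha/\sigma^2$. Put
$$
g=\psi\,(1,\theta),\qquad\psi=\exp\Big(-\frac{(\alpha+\sigma^2)^2}{2\sigma^4}-\frac{\theta^2}2\Big).
$$
On $K$, using $\sigma\ge2$,
$$
S_Pg=\psi\Big(-\frac\alpha{\sigma^2}-\frac{\alpha+\sigma^2}{\sigma^4}-\theta^2\Big)\ge\mathrm e^{-1/4}\Big(\frac12-\frac18-\frac14\Big)=\frac{\mathrm e^{-1/4}}8 .
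$$
We can write $g=\int\hat g(\omega)\chi_\omega\,\mathrm d\omega$, where
$$|\hat g(\omega)|^2\le C\sigma^4(1+\omega_2^2)\exp(-\sigma^4\omega_1^2-\omega_2^2).$$
Also $\kappa(x)\propto\int_0^\infty t^{-1/2}\mathrm e^{-t}\mathrm e^{-t|x|^2}\mathrm dt$. Keeping only $t\in[1,2]$ shows that the density $\lambda$ of $\Lambda$ satisfies $\lambda(\omega)\ge c\,\mathrm e^{-|\omega|^2/4}$. Hence $\int|\hat g|^2/\lambda\,\mathrm d\omega\le C\sigma^2$.

For any probability measure $Q$ on the compact set $K$, the Cauchy–Schwarz inequality and (1) now give
$$
\frac{\mathrm e^{-1/4}}8\le\int S_Pg\,\mathrm dQ=\int\sum_j\hat g_j(\omega)\Big(\int f_{\omega,e_j}\mathrm dQ\Big)\mathrm d\omega\le C\sigma D_P(Q).
$$
This proves part 2.

**Establish part 3.** Since $V_{\rm iid}(P)<\infty$, Proposition 1 and Theorem 1 give $\mathbb E\,D_P(Q_T)^2\le2V(P,P)/T\le4/T$.

For independent samples, let $E=\{\sigma\le\alpha\le2\sigma,\ |z|\le1\}$. Its probability $q$ under $P$ is a positive absolute constant. The score is bounded by $C$ on $E$, and $|\nabla\kappa|+|\Delta\kappa|\le C\kappa$. Hence $|k_P(x,y)|\le C\kappa(x-y)$ for $x,y\in E$.

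Under $P(\cdot\mid E)$ and given $\alpha$, the variable $\theta$ has density at most $C\mathrm e^{-\alpha}$ on an interval of length $2\mathrm e^\alpha$. Two independent draws $X,X'$ from $P(\cdot\mid E)$ therefore satisfy
$$
\mathbb E\,\kappa(X-X')\le C\sup_{\alpha\ge\sigma}(1+\alpha)\mathrm e^{-\alpha}\le C\sigma\mathrm e^{-\sigma}.
$$
By Chernoff's bound, at least $qn/2$ samples lie in $E$ with probability at least $1-\mathrm e^{-qn/8}$. Condition on the indices of these samples. On this event, their uniform measure has mean square KSD at most $C(n^{-1}+\sigma\mathrm e^{-\sigma})$. Markov's inequality and the optimality of $P_n^\star$ complete the proof. ∎
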